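# Iterative Discretization with Grids of Bounded Size under a Growth Condition on One Dual Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We propose a refinement rule for total variation regularized problems over the Radon measures on $[0,1]^d$ which deletes cells as well as subdividing them. The convex data term, assumed bounded below, need not be smooth. It may be an equality constraint if the initial grid is rich enough. Given a curvature bound for $\mathcal C^2$ measurement functions, and bounds on the mass and the smallest amplitude of one solution, the objective error after $k$ iterations is at most $C4^{-k}$, with $C$ explicit. This requires neither uniqueness nor non-degeneracy. If in addition one dual certificate falls off quadratically away from a finite set, the number of grid points is bounded independently of $k$. The amplitude bound can be dropped under the regularity assumptions of Flinth and Weiss, or if the grids may grow slowly. Among deterministic methods based on point evaluations, the worst-case rate is optimal up to a constant factor in the grid size.

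## I. Superresolution and Adaptive Grids

Think of a few fluorescent molecules seen through a microscope. The sample is a sum of Dirac masses on $\Omega=[0,1]^d$, and the instrument records $m$ averages $A\mu=(\int_\Omega a_j\,d\mu)_{j=1}^m$. A standard way of locating the molecules [1], [3], [5] is to solve

$$\min_{\mu\in\mathcal M(\Omega)} J(\mu):=\|\mu\|_{\mathcal M}+f(A\mu), \tag{$\mathcal P$}$$

where $f$ is convex. For noiseless data $b$, one takes for $f$ the indicator function of $\{b\}$, which gives basis pursuit. With $A^*q=\sum_j q_ja_j$, the dual problem is the semi-infinite program

$$\max_{\|A^*q\|_\infty\le 1} D(q):=-f^*(q). \tag{$\mathcal D$}$$

Restricting the measures and the constraints to a finite grid $\Omega_k$ gives finite-dimensional problems $(\mathcal P_k)$ and $(\mathcal D_k)$, with solutions $\mu_k$ and $q_k$. Iterative discretization, a classical tool of semi-infinite programming [16], alternates between solving these problems and updating the grid.

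Flinth and Weiss [10] subdivide the dyadic cells that meet the set $X_k$ of local maximizers of $|A^*q_k|$ with value above $1$. They assume that $f$ and the $a_j$ are smooth, that the solution is unique, with $s$ atoms, and that the dual certificate is non-degenerate. Their main theorem states that after

$$N+s\left(K\log(\bar\tau_0/\tau)+2^d\lceil\log(1/\tau)\rceil\right)$$

iterations, $X_k$ stays within $\tau$ of the support and the objective error is $O(\tau)$. The number $N$ is finite, but is not estimated.

The closest later work is by Flinth, de Gournay and Weiss [9], who replace the search for maximizers by tests based on curvature bounds. Under the same assumptions, they reach an error $O(\tau^2)$ in $k_0+cs\log(1/\tau)$ iterations, with $O(\log(1/\tau))$ grid points. The number $k_0$ is again not explicit, and they leave open whether points can be removed from the grid [9, Remark 5].

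Several other methods are available. Inserting maximizers of $|A^*q_k|$ gives eventual linear convergence under similar hypotheses [8], also when unused points are dropped [15]. Newton steps make the rate asymptotically quadratic [12]. General cutting plane methods [17] converge linearly without non-degeneracy, but their rate depends on $m$, and they need an oracle that finds a violated constraint. First order methods on adaptive meshes are studied in [4].

In this paper we analyse a new refinement rule. Under the assumptions of [10], it replaces the iteration count above by $\log_2(1/\tau)$ plus an explicit constant, on grids whose size does not depend on $\tau$. Given a lower bound on the amplitudes of one solution, the rate for the objective needs no smoothness of $f$, no uniqueness and no non-degeneracy. The bound on the grid size then needs only a growth condition for *one* dual solution, which the algorithm does not have to know or to approach. In particular, noiseless superresolution of separated spikes is covered. We make no new claim about the rule of [10] itself.

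Some ingredients are borrowed. For the minimization of a single function, it is known that second order bounds can keep the number of cells per level bounded [6]. Discarding variables by means of a duality gap is familiar from linear programming [18] and from safe screening [7]. Our selection problem combines a level constraint as in [13] with a sum of truncated slacks, a device used in [11] to detect always-active inequalities.

## II. Main Results

A *cell* $\omega$ is a closed axis-parallel cube in $\Omega$, with edge length $h_\omega$. We start from a partition $\mathcal C_0$ of $\Omega$ into equal cells of edge $h_0$, with vertex set $\Omega_0$. The algorithm maintains a finite family $\mathcal C_k$ of cells, which need not cover $\Omega$. The grid $\Omega_k$ consists of $\Omega_0$ and the vertices of these cells. We write $J^\star=\inf(\mathcal P)$ and

$$\sigma_q(x)=1-|A^*q(x)|,\qquad \sigma_q(\omega)=\min_{v\text{ vertex of }\omega}\sigma_q(v).$$

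Both are concave in $q$. Our standing assumptions are the following.

**(A)** The function $f:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, convex, lower semicontinuous and bounded below. The $a_j$ are continuous, and $\|q\|_2\le R$ on the set
$$Q=\{q:\ D(q)\ge D(0),\ |A^*q|\le1\text{ on }\Omega_0\}.$$

**(B)** We know $\Lambda>0$ and $\nu\in(0,2]$ such that for all $q\in Q$, all cells $\omega$ and all $x\in\omega$,
$$\sigma_q(x)\ge\sigma_q(\omega)-e_\omega,\qquad e_\omega:=\Lambda h_\omega^\nu .$$

**(C)** We know $M>0$ and $\alpha\in[0,M]$ such that some finitely supported solution $\mu^\star=\sum_i c_i\delta_{\xi_i}$ of $(\mathcal P)$ has $\|\mu^\star\|_{\mathcal M}\le M$ and $|c_i|\ge\alpha$ for all $i$.

The set $Q$ is bounded if $A$ maps $\mathcal M(\Omega_0)$ onto $\mathbb R^m$, as in [10]. It is also bounded if $f$ is finite, since then $f^*(q)\ge\|q\|_2-\max_{\|y\|_2\le1}f(y)$.

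Under (A), the point $q=0$ is strictly feasible and $D(0)=\inf f$ is finite. By the Fenchel–Rockafellar theorem, $(\mathcal P)$ and $(\mathcal P_k)$ have solutions and there is no duality gap. Since $Q$ is compact, the dual problems have solutions too, and these lie in $Q$.

Suppose that the $a_j$ are $\mathcal C^2$, with $\|(A^*q)''\|\le\kappa\|q\|_2$ on $\Omega$. The error bound for multilinear interpolation then gives (B) with $\nu=2$ and $\Lambda=d\kappa R/8$. If the $a_j$ are only Hölder continuous, (B) holds with their Hölder exponent.

Assumption (C) concerns our knowledge and excludes no problem. By Carathéodory's theorem there is always a finitely supported solution, so every small enough $\alpha>0$ is valid. Any positive $M\ge\inf(\mathcal P_0)-\inf f$ bounds its mass.

To control the size of the grids, and for no other part of the analysis of the rate, we use a growth condition.

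**(G)** There are a solution $q^\star$ of $(\mathcal D)$, a set $Z$ of $s$ points and $\gamma>0$ such that $\sigma_{q^\star}(x)\ge\gamma\operatorname{dist}(x,Z)^\nu$ on $\Omega$.

The algorithm knows none of $q^\star$, $Z$ and $\gamma$. Points of $Z$ need not carry mass, and other dual solutions may be arbitrarily degenerate. As $q_k$ may be close to one of those, we use another vector to mark cells.

**Selection Step** (with tolerance $t>0$ and margin $\beta>0$)

1) Solve $(\mathcal P_k)$–$(\mathcal D_k)$, and let $U_k$ be the optimal value.

2) Find a minimizer $p_k$ of the convex function
$$\sum_{\omega\in\mathcal C_k}\Big(2-\frac{\sigma_q(\omega)}{\beta e_\omega}\Big)_+ \tag{1}$$
among the $q\in Q$ with $|A^*q|\le1$ on $\Omega_k$ and $D(q)\ge U_k-Mt$.

3) Mark the cells $\omega\in\mathcal C_k$ with $\sigma_{p_k}(\omega)\le\beta e_\omega$.

The feasible set in step 2 is compact and contains $q_k$, so $p_k$ exists for all values of the parameters. Now fix an integer $n\ge2$ and put $h_k=h_0n^{-k}$. The dyadic case is $n=2$.

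**Refinement Rule I**

1) Run the selection step with $t=\Lambda h_k^\nu$ and $\beta=2M/\alpha$.

2) Delete the unmarked cells.

3) Split each marked cell into $n^d$ equal cells. These form $\mathcal C_{k+1}$.

**Theorem II.1.** *Assume (A), (B) and (C) with $\alpha>0$, and use Rule I. For every $k\ge0$, the cells of $\mathcal C_k$ cover the support of $\mu^\star$, and*
$$\inf(\mathcal P_k)-\inf(\mathcal P)\le M\Lambda h_0^\nu\,n^{-\nu k}.$$
*If (G) also holds, then for every $k\ge0$,*
$$|\Omega_k|\le|\Omega_0|+2s(n+1)^d\Big(2+2\Big(\frac{4M\Lambda}{\alpha\gamma}\Big)^{1/\nu}\Big)^d$$
*and*
$$\int_\Omega\operatorname{dist}(x,Z)^\nu\,d|\mu_k|\le \frac{M\Lambda}{\gamma}h_k^\nu .$$

**Remark 1.** *The error bound is the one obtained by uniform refinement, which uses more than $n^{dk}$ points. The theorem achieves it, under (G), with a bounded number. The constants involve $m$ and $f$ only through the quantities displayed. Without (G), the rate persists but the grids may grow.*

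Under (G), accuracy $\varepsilon$ thus costs $O(\log(1/\varepsilon))$ grid points, *summed over all iterations*. The corresponding bound from [9] is $O(\log^2(1/\varepsilon))$.

The proof starts from the Fenchel–Young inequality $f(A\mu)\ge\langle q,A\mu\rangle+D(q)$. For every $\mu$ and every $q$, feasible or not, it gives

$$\int_\Omega\sigma_q\,d|\mu|\le J(\mu)-D(q). \tag{2}$$

**Lemma II.2.** *Assume (A), (B) and (C). Suppose that each $\xi_i$ lies in a cell $\omega_i\in\mathcal C_k$, and that $\Phi:=\sum_i|c_i|e_{\omega_i}\le Mt$. Then the selection step has the following properties.*

*(i) $0\le U_k-J^\star\le Mt$.*

*(ii) $\sum_i|c_i|\,\sigma_{p_k}(\omega_i)\le 2Mt$, and each term of the sum is nonnegative.*

*(iii) For every solution $q^\star$ of $(\mathcal D)$, the number of marked cells is at most twice the number of $\omega\in\mathcal C_k$ with $\sigma_{q^\star}(\omega)<2\beta e_\omega$.*

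*Proof.* Apply (2) to $\mu^\star$ and use (B). For every $q\in Q$ we obtain

$$\sum_i|c_i|\,\sigma_q(\omega_i)\le J^\star-D(q)+\Phi. \tag{3}$$

If $|A^*q|\le1$ on $\Omega_k$, each term on the left is nonnegative. Taking $q=q_k$ gives $U_k\le J^\star+\Phi$. Also $U_k\ge J^\star$, because $(\mathcal P_k)$ is a restriction of $(\mathcal P)$. This proves (i).

Taking $q=p_k$ in (3) and using $D(p_k)\ge U_k-Mt\ge J^\star-Mt$ proves (ii).

By (i), $D(q^\star)=J^\star\ge U_k-Mt$, so $q^\star$ is feasible in step 2. At $q^\star$, each term of (1) is at most $2$, and vanishes unless $\sigma_{q^\star}(\omega)<2\beta e_\omega$. At $p_k$, each marked cell contributes at least $1$. The minimality of $p_k$ gives (iii). $\square$

Under (G), the cells in (iii) are easy to count. If such a cell has edge $h$, one of its vertices lies within $rh$ of $Z$, where $r=(2\beta\Lambda/\gamma)^{1/\nu}$. An interval of length $2rh$ meets at most $2r+2$ intervals of a regular subdivision with step $h$. In a regular partition of $\Omega$, of any edge length, there are therefore at most

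$$B(\beta):=s\left(2+2(2\beta\Lambda/\gamma)^{1/\nu}\right)^d \tag{4}$$

such cells.

*Proof of Theorem II.1.* All cells of $\mathcal C_k$ belong to the regular partition with edge $h_k$, so $e_\omega=t$ at iteration $k$. The support is covered for $k=0$.

Suppose that $\xi_i\in\omega_i\in\mathcal C_k$ for all $i$. Then $\Phi=\|\mu^\star\|_{\mathcal M}\,t\le Mt$, and Lemma II.2 applies. Part (i) is the claimed error bound. Part (ii) gives
$$\sigma_{p_k}(\omega_i)\le 2Mt/\alpha=\beta e_{\omega_i}.$$
Hence each $\omega_i$ is marked, and $\mathcal C_{k+1}$ covers the support. This completes the induction.

Under (G), part (iii) and (4) show that at most $2B(2M/\alpha)$ cells are marked. Each contributes at most $(n+1)^d$ points to $\Omega_{k+1}$, which gives the size bound. The last estimate follows from (2), applied to $\mu_k$ and $q^\star$. $\square$

### A. Smooth Data Fidelity Terms

We now compare with [10] under the assumptions made there:

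1) The convex function $f$ is bounded below and has an $L$-Lipschitz gradient.

2) The $a_j$ are $\mathcal C^2$.

3) $(\mathcal P)$ has a unique solution, with support $\xi=\{\xi_1,\dots,\xi_s\}$.

4) For the dual solution $q^\star$, the function $|A^*q^\star|$ equals $1$ only on $\xi$, and has a negative definite Hessian there.

The $\xi_i$ are taken to be interior points. This is automatic in [10], where the $a_j$ vanish on the boundary.

We can then choose $\eta\in(0,1/2]$ and disjoint open balls $B_i\subset\Omega$, centered at the $\xi_i$, with the following properties. On each ball, $|A^*q^\star|\ge1/2$ and $|A^*q^\star|''\preceq-\eta I$. Outside the balls, $\sigma_{q^\star}\ge\eta$. In particular, (G) holds with $Z=\xi$, $\nu=2$ and $\gamma=\eta/(2d)$.

Let $\kappa$ bound $A^*q$, its gradient and its Hessian on $\Omega$ for $\|q\|_2\le1$. We take $\mathcal C_0=\{\Omega\}$, $n=2$ and $\Lambda=d\kappa R/8$.

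In this setting we can also do without $\alpha$ and without problem (1), by combining a gap-safe ball [7] with a gradient test like those in [9], [10]. Put
$$G_q=\max(\sigma_q,\|\nabla A^*q\|_2),\qquad T=\kappa\big(R\sqrt d+\sqrt{2LM\Lambda}\big).$$
**Rule I′** is Rule I, except that a cell is marked when $G_{q_k}\le T2^{-k}$ at its center.

**Theorem II.3.** *Assume 1)–4), and let $M\ge\|\mu^\star\|_{\mathcal M}$. Use Rule I′, or Rule I with a valid $\alpha>0$. Then $\sup_k|\Omega_k|<\infty$, and for all $k\ge0$,*
$$\inf(\mathcal P_k)-\inf(\mathcal P)\le M\Lambda4^{-k}.$$
*Moreover, let $\tau\in(0,1)$ and*
$$k\ge\log_2\frac1\tau+\log_2\frac{\kappa\sqrt{2LM\Lambda}}{\eta}.$$
*Then $X_k$ has at most $s$ points, each within $\tau$ of $\xi$, and the objective error is at most $\eta^2\tau^2/(2L\kappa^2)$.*

*Proof.* The function $D$ is $1/L$-strongly concave, and $q_k$ maximizes it over a convex set containing $q^\star$. Whenever $\mathcal C_k$ covers $\xi$, Lemma II.2(i) therefore gives

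$$\|q_k-q^\star\|_2^2\le2L(U_k-J^\star)\le2LM\Lambda4^{-k}. \tag{5}$$

For Rule I, the covering property and the size bound are part of Theorem II.1.

For Rule I′, suppose that $\mathcal C_k$ covers $\xi$. By (5),
$$|G_{q_k}-G_{q^\star}|\le\kappa\sqrt{2LM\Lambda}\,2^{-k}\quad\text{on }\Omega.$$
The function $G_{q^\star}$ is $\kappa R$-Lipschitz and vanishes on $\xi$. Hence every cell of $\mathcal C_k$ that meets $\xi$ is marked, and the covering property follows by induction.

Conversely, $G_{q^\star}\le2T2^{-k}$ at the center of any marked cell. We have $G_{q^\star}(x)\ge\eta\|x-\xi_i\|_2$ on $B_i$, and $G_{q^\star}\ge\eta$ outside the balls. Thus $G_{q^\star}\ge\eta\operatorname{dist}(\cdot,\xi)/\sqrt d$ on $\Omega$. At most $s(1+4T\sqrt d/\eta)^d$ cells are therefore marked in each iteration.

It remains to locate $X_k$, for which we argue as in [8, Proposition 3.7]. For $k$ as in the statement, (5) gives $\kappa\|q_k-q^\star\|_2\le\eta\tau<\eta$. Hence $|A^*q_k|<1$ outside the balls. On $B_i$, the function $A^*q_k$ has constant sign and $|A^*q_k|$ is strictly concave. It has at most one local maximizer $x$ there, and $\nabla A^*q_k(x)=0$. Consequently
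$$\eta\|x-\xi_i\|_2\le\|\nabla A^*q^\star(x)\|_2\le\kappa\|q_k-q^\star\|_2\le\eta\tau .$$
The final error bound follows by inserting the condition on $k$ in $M\Lambda4^{-k}$. $\square$

### B. Small or Unknown Amplitudes

We return to general $f$. The size bound in Theorem II.1 contains a power of $M/\alpha$. By keeping unmarked cells for a while, we can replace it with a squared logarithm, at the price of a slower rate. The resulting rule also accepts $\alpha=0$, that is, no information on the amplitudes.

Fix $n$ with $n^\nu\ge4$, and put $t_k=\Lambda h_0^\nu2^{-k}$.

**Refinement Rule II**

1) Run the selection step with $t=t_k$ and $\beta=16$.

2) Split each marked cell with $e_\omega>t_k/8$ into $n^d$ equal cells, and keep all other cells.

3) Delete the cells with $\alpha e_\omega>Mt_{k+1}$. The remaining ones form $\mathcal C_{k+1}$.

**Theorem II.4.** *Assume (A), (B) and (C), where $\alpha=0$ is allowed, and use Rule II. For every $k\ge0$,*
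$$\inf(\mathcal P_k)-\inf(\mathcal P)\le M\Lambda h_0^\nu\,2^{-k}.$$
*If (G) also holds, then*
$$|\Omega_k|\le|\Omega_0|+2s(n+1)^d\left(2+2(32\Lambda/\gamma)^{1/\nu}\right)^d\min(k,H)^2,$$
*where $H=\log_2(8n^\nu M/\alpha)$, with $H=\infty$ for $\alpha=0$.*

*Proof.* We show by induction that there are cells $\omega_i\in\mathcal C_k$ with $\xi_i\in\omega_i$ and $\Phi\le Mt_k$. Lemma II.2(i) then gives the error bound. The case $k=0$ is clear.

If $\omega_i$ is split at iteration $k$, replace it by a subcell containing $\xi_i$. Otherwise keep it. The new value $\Phi'$ has three contributions:

- The cells that were split contribute at most $n^{-\nu}\Phi\le Mt_k/4$.
- The marked cells that were not split have $e_{\omega_i}\le t_k/8$, and contribute at most $Mt_k/8$.
- The unmarked cells have $e_{\omega_i}<\sigma_{p_k}(\omega_i)/16$. By Lemma II.2(ii), they contribute at most $Mt_k/8$.

Thus $\Phi'\le Mt_{k+1}$. Each new $\omega_i$ satisfies $\alpha e_{\omega_i}\le\Phi'\le Mt_{k+1}$, so it is not deleted. This completes the induction.

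For the size bound, note that every cell of $\mathcal C_j$ satisfies
$$n^{-\nu}t_j/8<e_\omega\le(M/\alpha)\,t_j .$$
The ratio of these bounds is $2^H$, with $H\ge5$. Distinct values of $e_\omega$ differ by a factor of at least $4$. For $j<k$, the number of edge lengths in $\mathcal C_j$ is hence at most
$$\min(j+1,H/2+1)\le\min(k,H).$$
By Lemma II.2(iii) and (4), at most $2B(16)\min(k,H)$ cells are split at iteration $j$.

A cell created at iteration $j$ has $e_\omega>n^{-\nu}t_j/8$. If it belongs to $\mathcal C_k$, it also has $e_\omega\le(M/\alpha)t_k$, so $k-j<H$. The cells of $\mathcal C_k\setminus\mathcal C_0$ thus come from at most $\min(k,H)$ iterations. Each split contributes at most $(n+1)^d$ points, and the bound follows. $\square$

If explicit constants are not required, we can dispense with the knowledge of $\Lambda$, $M$ and $\alpha$ altogether, by the usual device of running several guesses side by side.

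**Corollary II.5.** *Let $g:\mathbb N\to\mathbb N$ be nondecreasing and unbounded, however slowly it grows. There is a scheme, using only $f$, $\mathcal C_0$, $\nu$ and point values of the $a_j$, whose grids at step $k$ have at most $g(k)$ points in total. On every problem satisfying (A), (B) and (G) for some unknown constants, the best measure found by step $k$ has objective error $O(2^{-\nu k})$ as $k\to\infty$.*

*Proof.* For $\ell=1,2,\dots$, let run $\ell$ be Rule I with $n=2$, $\Lambda=M=\ell$ and $\alpha=1/\ell$. Start it at the first step $k_\ell$ with $g(k_\ell)\ge2^{\ell+1}$, and abandon it if its grid would exceed $2^\ell$ points. At each step, advance every active run by one iteration. The total size is at most $g(k)$.

For large $\ell$, the parameters satisfy (B) and (C). The size bound of Theorem II.1 is polynomial in $\ell$, hence below $2^\ell$ for large $\ell$. Such a run is never abandoned, and its error at step $k\ge k_\ell$ is at most $\ell^2h_0^\nu2^{-\nu(k-k_\ell)}$. $\square$

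### C. Optimality of the Rate

For $\nu=2$ and under (G), Rule I gains a factor $n^2$ per iteration with $O(n^d)$ points. This cannot be improved in the worst case, even for one non-degenerate spike.

Consider a deterministic method that works in $k$ rounds. In each round it chooses at most $P$ points, depending on the earlier answers, and learns the values and all derivatives of the measurement functions there.

**Theorem II.6.** *For each $d$ there are a constant $C_d$ and a class of problems with the following properties. Every problem in the class has $m=s=1$ and satisfies 1)–4). It also satisfies (A), (B), (C) and (G), for any $\mathcal C_0$, with*
$$\nu=2,\quad\Lambda=\tfrac12,\quad M=1,\quad\alpha=\tfrac12,\quad\gamma=\tfrac1{3d}.$$
*For all $k,P\ge1$ and every method as above, the class contains a problem on which each measure $\mu$ supported on the chosen points obeys*
$$J(\mu)-J^\star\ge\frac1{16d}\,(C_dP)^{-2k/d}.$$

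**Remark 2.** *On this class, Rule I with $h_0=1/n$ has error at most $\frac12n^{-2k}$ after $k$ rounds, and uses at most $C_d'n^d$ points per round. The bounds therefore match up to a factor in $P$ depending only on $d$. The hard problem depends on $k$, so there is no conflict with asymptotically superlinear convergence on a fixed problem [12].*

*Proof.* Let $z_0$ be the center of $\Omega$. Consider the smooth functions $F$ on $\mathbb R^d$ with $I\preceq F''\preceq3I$ and $F(x)=\|x-z_0\|_2^2$ for $\|x-z_0\|_2\ge1/2$. The class consists of the problems with
$$a_1=1-F/d,\qquad f(y)=\tfrac12(y-2)^2 .$$

We first check the constants. The minimizer $z$ of $F$ lies in the open ball $B(z_0,1/2)$. Convexity gives $F\le d/4$ on $\Omega$. Strong convexity, applied at a point of the boundary of that ball, gives $F\ge-1/4$. Hence $3/4\le a_1\le5/4$ on $\Omega$.

Let $V\subset\Omega$ be nonempty and compact, and let $u=\max_Va_1$. The minimum of $J$ over the measures on $V$ is
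$$\min_y\Big(\frac{|y|}u+\frac12(y-2)^2\Big)=\frac2u-\frac1{2u^2}.$$
On $[3/4,5/4]$, the derivative of the right-hand side is at most $-1/2$. Since $a_1(z)-a_1(x)\ge\|x-z\|_2^2/(2d)$, we get

$$\min_{\mu\in\mathcal M(V)}J(\mu)-J^\star\ge\frac{\operatorname{dist}(z,V)^2}{4d}. \tag{6}$$

For $V=\Omega$, the unique solution is a Dirac mass at $z$, with amplitude $(2u-1)/u^2\in[8/9,1]$. The dual solution is $q^\star=-1/a_1(z)$, and $\sigma_{q^\star}(x)\ge\|x-z\|_2^2/(3d)$. On $Q$ we have $|q|\le4/3$, so $\|(A^*q)''\|\le4/d$ and $\Lambda=1/2$ is valid. Thus all the stated assumptions hold.

We now build a resisting oracle in the sense of [14]. Fix a smooth function $\chi$, compactly supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Choose $\delta\in(0,1/4]$ such that the Hessian of $y\mapsto2\langle w,y\rangle\chi(y)$ has norm at most $1$ whenever $\|w\|_2\le\delta$. Put
$$r_j=\tfrac12\big(\delta(2P)^{-1/d}\big)^j .$$

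We construct admissible functions $F_j$ and points $z_j$ with three properties:

- $F_j$ is consistent with the answers given in the first $j$ rounds.
- $F_j(x)-\|x-z_j\|_2^2$ is constant on $B(z_j,r_j)$.
- This ball lies in $B(z_0,1/2)$ and contains no point chosen in the first $j$ rounds.

Start with $F_0=\|x-z_0\|_2^2$. The balls of radius $r_{j+1}$ around the points of round $j+1$ cover at most half the volume of $B(z_j,\delta r_j)$. Choose $z_{j+1}$ in the uncovered part, set
$$F_{j+1}(x)=F_j(x)-2\langle z_{j+1}-z_j,x-z_j\rangle\,\chi\Big(\frac{x-z_j}{r_j}\Big),$$
and answer round $j+1$ according to $F_{j+1}$.

The correction is compactly supported in $B(z_j,r_j)$, where $F_j''=2I$, and its Hessian has norm at most $1$. So $F_{j+1}$ is admissible, and the earlier answers remain true. On $B(z_j,r_j/2)$, the function $F_{j+1}$ equals $\|x-z_{j+1}\|_2^2$ plus a constant. That ball contains $B(z_{j+1},r_{j+1})$, so the three properties are preserved.

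The minimizer of $F_k$ is $z_k$, and it is at distance at least $r_k$ from every chosen point. The claim follows from (6), with $C_d=2\delta^{-d}$. $\square$

## III. Implementation of the Rules

Rules I and II use only the values of the $a_j$ at grid points, and never search for maximizers of $|A^*q|$. Each iteration solves the pair $(\mathcal P_k)$–$(\mathcal D_k)$ and problem (1), which has one extra term per cell. For basis pursuit, all of these are linear programs. For quadratic $f$, they are convex programs with at most two quadratic constraints. Our bounds count iterations and grid points, and assume that these programs are solved exactly. We report no numerical experiments.

As an example, we work out the constants for noiseless low-pass superresolution. Let $d=1$, let the $a_j$ be a basis of the real trigonometric polynomials of degree at most $f_c\ge128$, and consider
$$\min\|\mu\|_{\mathcal M}\quad\text{subject to}\quad A\mu=A\bar\mu .$$
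Here $\bar\mu=\sum_ic_i\delta_{\xi_i}$ has mass at most $M$, amplitudes $|c_i|\ge\alpha>0$, and atoms separated by at least $2/f_c$ on the circle. The data term is not differentiable, so the linear rates of [8], [9], [10], [15] do not apply.

Take $h_0=1/(4f_c)$ and $n=2$. For $q\in Q$, Bernstein's inequality and linear interpolation give
$$\|A^*q\|_\infty\le1+\frac{\pi^2}{32}\|A^*q\|_\infty .$$
Hence $\|A^*q\|_\infty\le2$. Assumptions (A) and (B) follow, with $\nu=2$ and $\Lambda=\pi^2f_c^2$.

Let $\rho(x)$ be the distance on the circle from $x$ to the support of $\bar\mu$. By [2, Lemma 2.4], which builds on [3], there is a trigonometric polynomial $\phi$ of degree at most $f_c$ with
$$\phi(\xi_i)=\operatorname{sign}c_i,\qquad 1-|\phi|\ge c\min(1,f_c^2\rho^2),$$
where $c>0$ is an absolute constant. Passing to the real part preserves both properties. The vector $q^\star$ with $A^*q^\star=-\phi$ is feasible and has $D(q^\star)=\|\bar\mu\|_{\mathcal M}$, so both $q^\star$ and $\bar\mu$ are optimal.

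Let $Z$ consist of the $\xi_i$ and the points $j/f_c$, $0\le j\le f_c$. Then $|Z|\le2f_c$ and $\operatorname{dist}(x,Z)\le\min(\rho(x),1/f_c)$. Thus (G) holds with $\gamma=cf_c^2$.

By Theorem II.1 and (2), Rule I produces measures that fit the data exactly and satisfy, for all $k\ge0$,
$$\|\mu_k\|_{\mathcal M}-\|\bar\mu\|_{\mathcal M}\le M4^{-k},\qquad \int\min(1,f_c^2\rho^2)\,d|\mu_k|\le\frac Mc\,4^{-k}.$$
Its grids have at most $Cf_c\sqrt{M/\alpha}$ points, where $C$ is an absolute constant. By Theorem II.4, Rule II gives the same estimates with $2^{-k}$ in place of $4^{-k}$, on grids of at most $Cf_c\log^2(2M/\alpha)$ points. Up to this logarithmic factor, the grids are of the order of the number of measurements at every accuracy.
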